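\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\stay}{\mathsf{s}}
\newcommand{\chg}{\mathsf{c}}

\title{A Short Convergence Proof for Fictitious Play in\\
Extensive-Form Games of Imperfect Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two convergence theorems of Castiglione and Arslan on
fictitious play in extensive-form games with identical interests. We give a
short proof, under the same hypotheses, of their theorem that play with
inertia and fading memory settles on an equilibrium path. One fixed word can
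never appear among the outcomes of the inertia coins, so almost surely only
finitely many coins are tossed. Equilibrium here means optimality at each
information set. The original paper identifies this with Nash equilibrium,
but the two differ when a player can move twice, and the literal Nash
conclusion is then false. Their other theorem, on classical fictitious play,
is false under either reading. We give counterexamples and a short proof of a
corrected version.
\end{abstract}

\section{Introduction}

In \emph{fictitious play} (FP), each player repeatedly chooses a best reply
to the empirical frequencies of past moves. The process goes back to Brown
\cite{brown}. The frequencies approach the set of Nash equilibria in
two-player zero-sum games \cite{robinson} and in normal-form games with
identical interests \cite{ms}.

In an extensive-form game, a round reveals only the moves on one path, and
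wrong beliefs about the rest of the tree can persist \cite{fk95}. The
reference \cite{hjs} treats FP as reasoning that takes place before play. The
reference \cite{bl} updates frequencies only at visited states, in stochastic
games whose ergodicity makes every state recur. Castiglione and Arslan
\cite{ca} study a process in which players observe the realized path and
choose a best reply separately at each information set they reach. They state
two theorems for identical interests. Their Theorem~1 concerns classical FP
under a monotonicity assumption on the optimality gaps. Their Theorem~2 adds
inertia and fading memory, applies to every game tree with distinct terminal
payoffs, and gives convergence of the play-path itself.

Our main contribution is a short proof of their Theorem~2. The usual approach
to learning with inertia is to identify absorbing states and to show that one
is reached with probability bounded away from zero \cite{young,mas,sekr}. The
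proof in \cite{ca}, the only earlier one we know, follows this plan. It is
complicated by the fact that a path can be optimal for a long time and then
cease to be so. It uses a hierarchy of locked states, two state-dependent
waiting times, four families of events and five lemmas.

We measure time by the number of inertia coins tossed. Rounds in which the
current path is optimal then take no time, and none of that apparatus is
needed. What remains is one deterministic lemma, saying that a certain word of
outcomes is impossible, and the ``infinite monkey'' fact that independent
trials eventually spell any given word. Two ideas inside the lemma are
borrowed. Holding play fixed until beliefs concentrate, and then letting one
player move, is the device of \cite{young,mas}. That such a move raises the
payoff unless it leads somewhere new is the idea of Lemmas~2 and~3 of
\cite{ca}. We use no result of these papers.

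The statements in \cite{ca} need two corrections. First, both proofs there
aim at optimality at each information set, which is asserted to be equivalent
to Nash equilibrium. The equivalence fails in general, and so do both theorems
if ``Nash'' is taken literally (Example~\ref{ex:nash}). We therefore state our
conclusions as optimality at each information set. This is Nash equilibrium
whenever no player moves twice on a path. Second, Theorem~1 of \cite{ca} is
false even after this change (Examples~\ref{ex:finite}
and~\ref{ex:infinite}), so it cannot be proved at full strength. We prove it
under one further assumption. We also prove its conclusion, with no assumption
on the run, in a class containing all normal-form games and all games of
perfect information.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:fp} treats classical
FP. Section~\ref{sec:inertia} contains the main proof and does not depend on
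Section~\ref{sec:fp}. Section~\ref{sec:concl} concludes.

\section{Setup}
\label{sec:setup}

\subsection{Stage Game}

The stage game $G$ is a finite extensive-form game with perfect recall and no
chance moves. Let $H$ be its collection of information sets, $A^h$ the moves
at $h\in H$, and $Z$ the terminal nodes, with $|Z|\ge2$. We use perfect recall
only through the fact that a path meets each information set at most once. We
write $h\sqsubset z$ if the path to $z$ meets $h$, and $(h,a)\sqsubset z$ if
it takes the move $a$ there. All players have the same payoff
$u:Z\to\mathbb R$, and $u_{\max}:=\max_z|u(z)|$.

A joint strategy $f$ gives a distribution $f(\cdot|h)$ on $A^h$ for each $h$.
Its expected payoff is
\[
u(f)=\sum_{z\in Z}u(z)P_f[z],\qquad P_f[z]=\prod_{(h,a)\sqsubset z}f(a|h).
\]
This is a polynomial in $f$, affine in each $f(\cdot|h)$. Let $P_f[h]$ be the
probability of reaching $h$. Let $e_a$ be the point mass at $a$, and let
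$(a,f^{-h})$ be $f$ with $f(\cdot|h)$ replaced by $e_a$.

\begin{definition}
The \emph{best replies} and the \emph{optimality gap} at $h$ are
\[
BR^h(f):=\operatorname*{arg\,max}_{a\in A^h}u(a,f^{-h}),\qquad
V_f(h):=\max_{a\in A^h}u(a,f^{-h})-u(f).
\]
We put $\OO:=\{f: V_f(h)=0\text{ for all }h\in H\}$, and write $\EE$ for the
set of Nash equilibria of $G$.
\end{definition}

Thus $\OO$ is the set of Nash equilibria of the agent normal form
\cite{selten}. Each gap is a Lipschitz function of $f$, and
\begin{equation}
0\le V_f(h)\le 2u_{\max}P_f[h].
\label{eq:reach}
\end{equation}
By compactness, a sequence of strategies converges to the set $\OO$ if and
only if all its gaps tend to zero.

Clearly $\EE\subset\OO$. If no player moves twice on any path, then
$\EE=\OO$. Indeed, each $P_f[z]$ then has at most one factor belonging to a
given player, so the gain from a deviation is the sum of the gains from making
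it at each information set alone. In \cite{ca} the equality is asserted for
all games of perfect recall, on the basis of the one-shot-deviation principle.
That principle needs conditional optimality at unreached information sets,
whereas $V_f(h)=0$ holds there automatically.

\subsection{Repeated Game and Fictitious Play}

The game is played in rounds $t=1,2,\dots$, and round $t$ ends at $z_t$. Let
$I_t(h)$ be $1$ if $h\sqsubset z_t$ and $0$ otherwise, and let
$\#_t(h):=\sum_{k\le t}I_k(h)$. When $h$ is visited in round $t$, the move
made there is $a_t^h$. From an arbitrary $f_1$, the frequencies evolve by
\begin{equation}
f_{t+1}(\cdot|h)=f_t(\cdot|h)+\gamma_t(h)\big(e_{a_t^h}-f_t(\cdot|h)\big),
\label{eq:update}
\end{equation}
where $\gamma_t(h)=0$ if $h$ is not visited. We abbreviate
$V_t(h):=V_{f_t}(h)$.

In classical FP, every visited $h$ has $\gamma_t(h)=1/\#_t(h)$ and
$a_t^h\in BR^h(f_t)$. As in \cite{ca}, ties may be broken in any way. We call
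any resulting sequence a \emph{run}.

\section{Convergence of Classical FP in Identical Interest Games}
\label{sec:fp}

Theorem~1 of \cite{ca} asserts convergence of every run that satisfies the
first of the following two assumptions.

\begin{assumption}
\label{as:gap}
For all $h$ and $t$, if $I_t(h)=0$ then $V_{t+1}(h)\le V_t(h)$.
\end{assumption}

\begin{assumption}
\label{as:visit}
For each $h$, either (a) $\liminf_t\#_t(h)/t>0$, or (b) $h$ is visited
finitely often and $P_{f_t}[h]\to0$.
\end{assumption}

We also consider two conditions on the tree. The first defines the class in
Lemma~1 of \cite{ca}. Normal-form games and games of perfect information
satisfy both.
\begin{itemize}
\item[(C1)] The children of the nodes of any non-singleton information set
are all terminal, or all lie in one information set.
\item[(C2)] The parents of the nodes of any non-singleton information set all
lie in one information set.
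\end{itemize}

\begin{theorem}
\label{th:fp}
A run of classical FP converges to $\OO$ if
\begin{itemize}
\item[(i)] it satisfies Assumptions~\ref{as:gap} and~\ref{as:visit}, or
\item[(ii)] the game satisfies \textup{(C1)} and \textup{(C2)}.
\end{itemize}
\end{theorem}

We start from the estimate of Monderer and Shapley \cite{ms}, which is also
the starting point in \cite{ca}.

\begin{lemma}
\label{lem:ms}
In every run, $u(f_t)$ converges and $\sum_t\gamma_t(h)V_t(h)<\infty$ for all
$h$. If $h$ is visited infinitely often, then $\liminf_tV_t(h)=0$.
\end{lemma}

\begin{proof}
Since $u$ is affine in $f(\cdot|h)$, its derivative at $f_t$ in the direction
$e_{a_t^h}-f_t(\cdot|h)$ is $V_t(h)$ for each visited $h$. Taylor's formula
gives
\[
u(f_{t+1})-u(f_t)=\sum_h\gamma_t(h)V_t(h)+O\Big(\sum_h\gamma_t(h)^2\Big).
\]
The nonzero values of $\gamma_t(h)$ are $1,\frac12,\frac13,\dots$ in turn, so
the errors are absolutely summable. The main terms are nonnegative and $u$ is
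bounded, which proves the first assertion. The second follows because the
harmonic series diverges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fp}]
(i) For sets of type (b), use \eqref{eq:reach}. Eventually only sets of type
(a) are visited, so $|f_{t+1}-f_t|=O(1/t)$. Fix $h$ of type (a). When $h$ is
visited we have $\gamma_t(h)\ge1/t$, and when it is not,
Assumption~\ref{as:gap} applies. As the gap is Lipschitz, there is a constant
$c$ with $V_{t+1}(h)\le V_t(h)+c\gamma_t(h)$ for all large $t$. Squaring,
\[
V_{t+1}(h)^2\le V_t(h)^2+2c\,\gamma_t(h)V_t(h)+c^2\gamma_t(h)^2.
\]
The last two terms are summable. A nonnegative sequence whose increases are
summable converges, and here the limit is zero by Lemma~\ref{lem:ms}.

(ii) By (C1) and (C2), the non-singleton information sets form disjoint
chains. The first set of a chain consists of the nodes reached by some group
$M$ of moves at a singleton information set. Each later set consists of all
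children of the previous one, and the children of the last are terminal. Hence
every singleton is the root of a subgame. Also, the choice within $M$ and the
choices along its chain form a normal-form game $G_M$. The frequencies along a
path of singletons telescope, giving $P_{f_{t+1}}[h]=\#_t(h)/t$ for every $h$.
By \eqref{eq:reach}, we need only consider sets visited infinitely often.

Let $G'$ be a subgame or one of the games $G_M$. Once $G'$ has been played, it
has positive probability under every later $f_t$. So the rounds in which it is
played form a run of FP in $G'$, except that the first of them may be
arbitrary. This exception does not affect the proofs of Lemma~\ref{lem:ms}
and part~(i). In particular, the expected payoff within $G'$ converges.

If $G_M$ is played infinitely often, all its gaps tend to zero by (i). So do
the gaps in $G$ along its chain, which are no larger. It also follows that the
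best conditional payoff of a move in $M$ converges. If $G_M$ is played
finitely often, that payoff is eventually constant.

Finally, let $h$ be a singleton visited infinitely often. Its gap within its
own subgame is a maximum, minus the expected payoff of that subgame. The
maximum is over terminal payoffs, expected payoffs of smaller subgames, and
best conditional payoffs of groups $M$. All these quantities converge, so the
gap converges. Its limit is zero by Lemma~\ref{lem:ms} applied to the subgame,
and $V_t(h)$ is no larger.
\end{proof}

The rest of this section shows that the added hypotheses cannot simply be
dropped. In each example every player has one information set, so $\OO=\EE$.
The first two refute Theorem~1 of \cite{ca}, contradicting Claims~1 and~2 of
its proof respectively. They use the familiar fact that FP can sustain
correlated play \cite{fk93}, so that a node which is no longer visited can
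keep positive probability under $f_t$.

\begin{example}[A set visited finitely often]
\label{ex:finite}
Players 1 and 2 simultaneously choose $A$ or $B$. Only after $(A,B)$, player 3
chooses $L$ or $R$ at a set $h$. The payoff is $1$ at $(A,B,R)$ and $0$
elsewhere. Let $f_1$ be the pure strategy $(B,A,L)$. Play $(A,B,L)$ in round
1, and then alternate $(A,A)$ and $(B,B)$ forever.

This is a run. Player 3 is indifferent in round 1 because $P_{f_1}[h]=0$, and
the others are always indifferent because $f_t(R|h)=0$. For $t\ge1$,
\[
V_{t+1}(h)=P_{f_{t+1}}[h]
=\frac{\lceil\frac{t+1}2\rceil\lfloor\frac{t+1}2\rfloor}{t^2}
=\frac14+\frac1{2t}+\frac{\mathbf 1\{t\text{ odd}\}}{4t^2}.
\]
This sequence decreases, and the other two sets are visited in every round. So
Assumption~\ref{as:gap} holds, yet $V_t(h)\to1/4$.
\end{example}

\begin{example}[All sets visited infinitely often]
\label{ex:infinite}
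Player 1 chooses $A$, $B$ or $C$ while player 2 chooses $A$ or $B$. If player
1 chose $C$ or the pair is $(A,B)$, three more players, who learn nothing
else, simultaneously choose $x,y\in\{-1,0,1\}$ and $g\in\{0,1\}$. The payoff
is $3g-2$ after $C$, $-xyg$ after $(A,B)$, and $0$ otherwise. Write $p$ and
$q$ for the probabilities of $C$ and $(A,B)$ under $f$, and use bars for
means. Then
\[
u(f)=p\,(3\bar g-2)-q\,\bar x\bar y\bar g.
\]
Start with $p=\bar x=\bar y=\bar g=0$. Play $(A,B)$ three times, with $x=y=0$
and $g=0,1,1$; all these moves are best replies. The last three players have
now moved $n=3$ times, and $(\bar x,\bar y,\bar g)=(0,0,\frac23)$. From any
such position, play the following two phases.

\emph{Phase 1.} Alternate $(A,A)$ and $(B,B)$. Players 1 and 2 are
indifferent. The gaps of the other three players are $0$, $0$ and $p$, and do
not increase. As the phase lengthens, $p\to0$ and $q\to1/4$. Make it so long
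that $3p\le q/(4n)^2$ will hold throughout Phase~2.

\emph{Phase 2.} Play $(C,A)$ for $3n$ rounds. Use $(x,y,g)=(0,0,1)$ in the
first $n$ of them, and then alternate $(1,1,1)$ and $(-1,-1,0)$. Throughout,
$\bar g\ge\frac23$ and $\bar x=\bar y\ge0$, so $C$ and $A$ are best replies.
Before a round with $g=1$ we have $\bar x=\bar y=0$, so $g=1$ and any $x,y$
are best replies. Before a round with $g=0$ we have $\bar x=\bar y\ge1/(4n)$,
so $x=y=-1$ and $g=0$ are best replies.

The means are now $(0,0,\frac23)$ again, and we repeat with $4n$ in place of
$n$. Outside Phase~1 every set is visited in every round, so
Assumption~\ref{as:gap} holds. But $n$ rounds into each Phase~2 we have
$\bar g=\frac56$, and player 1 has gap $(1-p)/2\ge1/4$.
\end{example}

\begin{example}[Condition (C1) alone]
\label{ex:horse}
Take the tree of Selten's horse \cite{selten}, which satisfies (C1). Player 1
chooses $A$ or $D$. After $A$, player 2 chooses $a$, ending the game, or $d$.
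Player 3 chooses $L$ or $R$ after $D$ or $(A,d)$, without knowing which
occurred. The payoff is $-1$ at $(A,d,L)$, $1$ at $(A,d,R)$, and $0$
elsewhere.

Let $f_1$ give $d$ probability zero. For $n=1,1,2,4,8,\dots$ in turn, play
$(D,R)$ for $n$ rounds, then $(D,L)$ for $n$ rounds, then $(A,a)$ for $n$
rounds. This is a run: players 1 and 3 are always indifferent, and player 2
moves only when $L$ and $R$ are equally frequent. After each block of $(D,R)$
except the first, player 2 has gap $\frac14\cdot\frac13$. So the run does not
converge to $\OO$. The gap rises from zero while player 2 is not visited,
contrary to Lemma~1 of \cite{ca}.
\end{example}

\section{Fictitious Play with Inertia and Fading Memory}
\label{sec:inertia}

Fix $\rho\in(0,1)$, and $\alpha^h\in(0,1)$ for each $h$. The frequencies now
follow \eqref{eq:update} with $\gamma_t(h)=\rho I_t(h)$. Round $t$ is played
according to a pure joint strategy $a_t=(a_t^h)_{h\in H}$, where $a_1$ is
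arbitrary. In round $t\ge2$, a coin is tossed at $h$ exactly when $h$ is
reached and $a_{t-1}^h\notin BR^h(f_t)$. Its outcome is
\[
\begin{array}{lll}
\stay\ \text{(stay)}, & \text{with probability }\alpha^h,
 & \text{and then } a_t^h=a_{t-1}^h;\\[2pt]
\chg\ \text{(change)}, & \text{with probability }1-\alpha^h,
 & \text{and then } a_t^h\in BR^h(f_t).
\end{array}
\]
Where no coin is tossed, $a_t^h=a_{t-1}^h$. This is the process of \cite{ca}.
We call the list of all outcomes, in the order in which they occur, the
\emph{record}. It is a finite or infinite word in the letters $\stay$ and
$\chg$.

\begin{theorem}
\label{th:inertia}
Suppose that distinct terminal nodes have distinct payoffs. Then, with
probability one, $z_t$ is eventually equal to some $z^*\in Z$, and $f_t$
converges to some $f^*\in\OO$ with $f^*(a|h)=1$ for all $(h,a)\sqsubset z^*$.
\end{theorem}

Let $\Delta:=\min_{z\ne z'}|u(z)-u(z')|>0$. By continuity of $u$, there is an
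integer $K\ge1$ such that, for all $f$ and $z$,
\begin{equation}
f(a|h)\ge1-(1-\rho)^K\ \text{ for all }(h,a)\sqsubset z
\quad\Longrightarrow\quad |u(f)-u(z)|<\Delta/2.
\label{eq:K}
\end{equation}
Put $R:=|H||Z|+1$, and let
\[
w:=\big(\chg\,\stay^{K|H|}\big)^R
\]
be the word made of $R$ copies of one change followed by $K|H|$ stays.

\begin{lemma}
\label{lem:word}
The word $w$ never occurs as a block of consecutive letters of the record.
\end{lemma}

\begin{proof}
Suppose it does, and let its changes occur in rounds $t_1,\dots,t_R$. A round
has at most $|H|$ tosses. Hence, for $j\ge2$, we have $t_j-t_{j-1}\ge K$, and
the $j$th change is the only one in rounds $t_{j-1}+1,\dots,t_j$. In
particular $a_t$ is constant for $t_{j-1}\le t<t_j$.

Let $H_j$ consist of the information sets on the paths to
$z_{t_1},\dots,z_{t_j}$. The pair $(|H_j|,z_{t_j})$ has at most $|H||Z|$
possible values, so it is the same at two indices $i<k$. Then
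$H_i=H_{i+1}=\dots=H_k$ and $z_{t_i}=z_{t_k}$. We get a contradiction by
showing that $u(z_{t_j})>u(z_{t_{j-1}})$ whenever $i<j\le k$.

Fix such a $j$ and put $t:=t_j$, so that $z_{t-1}=z_{t_{j-1}}$. Every set $h$
on the path to $z_{t-1}$ or to $z_t$ belongs to $H_j=H_{j-1}$. Take the last
$\ell<j$ with $h\sqsubset z_{t_\ell}$. Then $h$ was visited, with the same
move, in all rounds $t_\ell,\dots,t_{\ell+1}-1$, and not again before round
$t$. That move is therefore $a_{t-1}^h$. There are at least $K$ such rounds,
so \eqref{eq:update} gives
\[
f_t(a_{t-1}^h|h)\ge1-(1-\rho)^K.
\]
The strategies $a_{t-1}$ and $a_t$ differ at just one set $\bar h$, where a
move $b\notin BR^{\bar h}(f_t)$ is replaced by $b'\in BR^{\bar h}(f_t)$. So
\eqref{eq:K} applies to $(b,f_t^{-\bar h})$ with $z_{t-1}$, and to
$(b',f_t^{-\bar h})$ with $z_t$. This gives
\[
u(z_t)+\Delta/2>u(b',f_t^{-\bar h})>u(b,f_t^{-\bar h})>u(z_{t-1})-\Delta/2.
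\]
Since $\bar h$ is reached in round $t$, we have $z_t\ne z_{t-1}$. Their
payoffs differ by at least $\Delta$, and so $u(z_t)>u(z_{t-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:inertia}]
Generate the tosses from independent uniform variables $U_1,U_2,\dots$ on
$[0,1]$: the $k$th toss, if it takes place at $h$, gives $\stay$ exactly when
$U_k\le\alpha^h$. Cut this sequence into consecutive blocks of length $|w|$.
Call a block \emph{good} if its entries are at most $\min_h\alpha^h$ where $w$
has $\stay$, and exceed $\max_h\alpha^h$ where $w$ has $\chg$. Blocks are good
independently and with the same positive probability, so almost surely one is
good. A good block would spell $w$ wherever its tosses took place. By
Lemma~\ref{lem:word}, the record ends before that block is used up.

After the last toss, $a_t$ is constant, and hence $z_t$ equals a fixed $z^*$.
By \eqref{eq:update}, $f_t(a|h)\to1$ for $(h,a)\sqsubset z^*$, while the
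frequencies at all other sets stay constant. So $f_t$ has a limit $f^*$. If
$(h,a)\sqsubset z^*$, then $a\in BR^h(f_t)$ for all large $t$, because no coin
is tossed. By continuity $a\in BR^h(f^*)$, and so $V_{f^*}(h)=0$. Every other
$h$ has $P_{f^*}[h]=0$, and so $V_{f^*}(h)=0$ by \eqref{eq:reach}.
\end{proof}

\begin{remark}
Put $\beta:=\min_h\min\{\alpha^h,1-\alpha^h\}$. The proof shows that the
record has $k|w|$ or more letters with probability at most
$(1-\beta^{|w|})^k$. Thus the total number of changes of path has a geometric
tail, uniformly over initial conditions and tie-breaking rules.
\end{remark}

Our last example shows that $\OO$ cannot be replaced by $\EE$ in either
theorem.

\begin{example}[A player who moves twice]
\label{ex:nash}
A single player chooses \emph{Out}, with payoff $1$, or \emph{In}. After
\emph{In}, the same player chooses $L$, with payoff $0$, or $R$, with payoff
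$2$. Let $f_1$ give $L$ probability $3/4$, and let $a_1=(\mathit{Out},L)$.
Then \emph{In} is valued at $1/2$, so both processes choose \emph{Out}
forever. The limit has payoff $1$, while every Nash equilibrium has payoff
$2$. The terminal payoffs are distinct and the game has perfect information.
Assumption~\ref{as:gap} also holds, since the gap at the second node is
$\frac32$ times the non-increasing frequency of \emph{In}.
\end{example}

\section{Conclusions and Future Work}
\label{sec:concl}

Counting coin tosses in place of rounds reduces the convergence of FP with
inertia and fading memory to the exclusion of one word. The limit is optimal
at every information set, and is a Nash equilibrium if no player moves twice
on a path. For classical FP, Assumption~\ref{as:gap} alone is not enough, but
convergence holds under either hypothesis of Theorem~\ref{th:fp}.

Examples~\ref{ex:finite}--\ref{ex:horse} use ties between best replies. We
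have not determined whether Assumption~\ref{as:gap} gives convergence to $\OO$
for generic payoffs, or in games where every run satisfies it. We also leave
open whether Theorem~\ref{th:inertia} holds when terminal payoffs may
coincide.

\end{document}
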